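# Valid Discordance Budgets for Rank Confidence Sets with Any Number of Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimated ranking of $K$ populations puts some pairs in the wrong order, and one would like a confidence bound on how many. A natural approach is to perturb the data and count the pairs that change order. We show that this count is too small, with coverage tending to zero even for independent Gaussian noise, and that one universal correction repairs it. When the noise is additive and can be simulated, take the discordance after adding a noise draw plus twice the discordance after subtracting it. The largest of 19 such values is a 95% bound in finite samples, for every noise law, every $K$ and all scores. If either weight is lowered, the worst-case coverage is zero. When the noise law is unknown, the same rule can be applied to complementary half-samples. We prove that it is asymptotically valid, after an arbitrarily small inflation, whenever each pairwise difference of estimates is asymptotically linear at a common rate. There is no condition on the growth of $K$, on the dependence between populations, or on the gaps between scores.

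**Key words:** Rank inference; Kendall distance; Repro samples; Half-sample bootstrap; Dimension-free coverage.

## 1 Introduction

League tables of hospitals, schools and learning algorithms are computed from noisy scores. In a long table many neighbouring entries are almost surely in the wrong order. What a reader needs to know is how far the table as a whole may be from the truth.

Let $\theta^{(0)}\in\mathbb R^K$ be the true scores, $R^{(0)}$ their ranking, and $\widehat R$ an estimated ranking. The *discordance* $d(\widehat R,R^{(0)})$, or Kendall distance, is the number of pairs that $\widehat R$ misorders. We study upper confidence bounds for it. Following Chandra and Xie (2025), we call such a bound a *discordance budget*.

### 1.1 Challenges in Choosing the Budget

Chandra and Xie generate artificial rankings, called repro samples, by subtracting simulated noise from the estimates. They discard every ranking whose discordance from $\widehat R$ exceeds a budget. Their coverage guarantee loses the probability that the truth itself is discarded, and their bound on this probability involves the unknown gaps between scores. As a practical choice they suggest the 90th to 95th percentile of the simulated discordances.

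Estimated scores are more dispersed than true ones, so their order looks more stable than it is. We show below that the percentile rule can have coverage tending to zero. Justifying a correction is difficult. The discordance is a sum of $\binom K2$ dependent indicators and need not concentrate. It may also be dominated by a huge number of pairs, each misordered too rarely for a normal approximation to be informative.

### 1.2 Main Goal of the Paper

We seek a data-driven $\hat c$ such that

$$\Gamma=\{R:\ d(\widehat R,R)\le \hat c\}$$

contains $R^{(0)}$ with probability at least $1-\alpha$, whatever the scores and whatever $K$. We also want $\hat c$ to be of the same order as the actual error. The set $\Gamma$ keeps all rankings within the budget, so it does not matter whether any simulated ranking equals $R^{(0)}$.

### 1.3 Existing Approaches

Most valid rank confidence sets come from simultaneous intervals or familywise tests for scores and their differences (Klein et al., 2020; Al Mohamad et al., 2022; Mogstad et al., 2024; Bazylik et al., 2025; Fan et al., 2025). Khosravi and Huo (2026) give a sequential version. These methods guard against even one false ordering and pay for multiplicity accordingly. When they are calibrated by resampling with growing $K$, the theory requires tail conditions and restricts $\log K$ to a power of the sample size (Chernozhukov et al., 2013).

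Simulating the ranks directly is older (Goldstein and Spiegelhalter, 1996), but the bootstrap is inconsistent near ties (Hall and Miller, 2009; Xie et al., 2009). The closest precedent for our results is due to Hall and Miller. For independent populations with equally spaced scores, and under moderate-deviation assumptions, they show that the bootstrap captures the order of magnitude of rank variability but not its constant. Zuk et al. (2007) compute moments of Kendall's $\tau$ between true and noisy rankings in a Gaussian model.

Exact resampling under symmetry goes back to Hartigan (1969). For confidence regions for a mean vector based on sign changes, see Arlot et al. (2010) and Zinovev (2026). Kuchibhotla et al. (2024) use disjoint subsamples of median-unbiased estimators, and Paul and Kuchibhotla (2026) study the bootstrap with a fixed number of resamples. Our proofs borrow Hartigan's link between subsamples and sign changes, and the tournament count behind the jackknife+ (Barber et al., 2021). Complementary halves also appear in Shah and Samworth (2013).

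### 1.4 Main Contributions

First, we give a budget that is valid in finite samples for every additive noise law (Theorem 1), and we show that its constants are optimal (Theorem 2).

Second, we prove that a half-sample version is asymptotically valid with no restriction on $K$ (Theorem 3). This is our main result. It needs neither a known noise law nor symmetry, and its hypothesis concerns one pair at a time. We know of no earlier resampling guarantee for a whole ranking in this generality.

Third, for independent unimodal noise we show that the budget is at most $3+o_P(1)$ times the actual error whenever the expected error is much larger than $K$. In the same model, with bounded scores, the uncorrected percentile rule has vanishing coverage (Theorem 4).

### 1.5 Sample Data and Model Setup

We use two schemes. Each produces $\widehat R$ and $B$ pairs of perturbed rankings $(R_b^+,R_b^-)$. Write $\mathcal S(x)$ for the ranking of a vector $x$.

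**Repro scheme.** We observe $Y=\theta^{(0)}+U$, where $U$ has an arbitrary known law on $\mathbb R^K$. Draw independent copies $U_1^\star,\dots,U_B^\star$ and set

$$\widehat R=\mathcal S(Y),\qquad R_b^\pm=\mathcal S(Y\pm U_b^\star).$$

Here $R_b^-$ is a repro sample and $R_b^+$ is a parametric bootstrap sample.

**Half-sample scheme.** We observe independent $X_1,\dots,X_n$ with unknown, possibly different laws. For $I\subseteq[n]$, let $\hat\theta_I$ be an estimator computed from $(X_t)_{t\in I}$. Let $\widehat R$ be any ranking computed from the data. Draw subsets $I_1,\dots,I_B$ independently and uniformly from the $2^n$ subsets of $[n]$, and set

$$R_b^+=\mathcal S(\hat\theta_{I_b}),\qquad R_b^-=\mathcal S(\hat\theta_{[n]\setminus I_b}).$$

### 1.6 Notations

For $i<j$, the ranking $\mathcal S(x)$ places $i$ before $j$ exactly when $x_i\le x_j$. Ties are thus allowed, and $R^{(0)}=\mathcal S(\theta^{(0)})$. For an unordered pair $e$, let $[R,R']_e$ be $1$ if $R$ and $R'$ order $e$ differently, and $0$ otherwise. We allow fixed weights $w_e\ge0$ and put

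$$d(R,R')=\sum_e w_e[R,R']_e,\qquad D=d(\widehat R,R^{(0)}),\qquad w(A)=\sum_{e\in A}w_e .$$

Unit weights give the Kendall distance. Chandra and Xie count ordered pairs, so their statistic is $2d$.

## 2 Methodology Developments and Theories

### 2.1 A Finite-Sample Budget for Arbitrary Additive Noise

**Algorithm 1.** Fix integers $1\le\ell\le B$.

1. For $b=1,\dots,B$, compute
$$T_b=d(\widehat R,R_b^+)+2\,d(\widehat R,R_b^-). \tag{1}$$
2. Let $\hat c$ be the $\ell$-th largest of $T_1,\dots,T_B$.

The estimator may be undefined on some fixed subsets, such as the empty set. If either half is such a subset, put $T_b=\infty$. The nominal error level is

$$\alpha_{B,\ell}=\frac{2\ell-1}{B+1}.$$

The weights in (1) come from an inequality for five rankings. All proofs are in the Appendix.

**Lemma 1.** *For any rankings $P,Q,R^+,P^-,Q^-$ and any pair $e$,*

$$[P,R^{(0)}]_e+[Q,R^{(0)}]_e\le [P,R^+]_e+2[P,P^-]_e+[Q,R^+]_e+2[Q,Q^-]_e+2[P^-,R^{(0)}]_e[Q^-,R^{(0)}]_e .$$

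*The last term vanishes if $P^-=\mathcal S(x)$ and $Q^-=\mathcal S(x')$ with $x+x'=2\theta^{(0)}$.*

Suppose that two data sets share their "plus" perturbation and have mirror-image "minus" perturbations. Lemma 1 says that (1) cannot understate the error of both. The next lemma turns this into coverage.

**Lemma 2.** *Let $D_a$ and $T_{ab}$, for distinct $a,b\in\{0,\dots,B\}$, be random variables such that each row $(D_a,(T_{ab})_{b\ne a})$ has the law of $(D,T_1,\dots,T_B)$. Call $\{a,b\}$ a conflict if $T_{ab}<D_a$ and $T_{ba}<D_b$. Then*

$$\mathbb P(D>\hat c)\le\alpha_{B,\ell}+\mathbb P(\text{there is a conflict}).$$

**Theorem 1.** *In the repro scheme, for every $K$, every $\theta^{(0)}$, every noise law and all weights,*

$$\mathbb P\big(R^{(0)}\in\Gamma\big)\ge1-\alpha_{B,\ell}.$$

**Interpretation.** No moments, symmetry or independence between coordinates are needed. With $B=19$ and $\ell=1$ the level is 95%. If the noise is symmetric, then $R_b^+$ is also a repro sample. Three times the largest discordance among 19 antithetic pairs of repro samples is then a valid 95% budget.

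**Optimality of the constants.** The weights $1$ and $2$, the multiplier $3$, and the factor $2$ in the level are all necessary.

**Theorem 2.** *Consider the repro scheme with unit weights, and let $\gamma>0$. In each of the following cases there is a model with distinct scores that has the stated property.*

*(a) Given $B$ and $\lambda_\pm\ge0$ with $\lambda_+<1$ or $\lambda_-<2$, the budget $\max_b\{\lambda_+d(\widehat R,R_b^+)+\lambda_-d(\widehat R,R_b^-)\}$ has coverage at most $\gamma$.*

*(b) Given $B$ and $0\le\lambda<3$, the noise is symmetric and the budget $\lambda\max_{b,\pm}d(\widehat R,R_b^\pm)$ has coverage at most $\frac12+\gamma$.*

*(c) Given $0<\beta<2\alpha<1$, Algorithm 1 with $\ell=\lfloor\alpha B\rfloor$ satisfies $\liminf_{B\to\infty}\mathbb P(D>\hat c)\ge\beta$.*

Part (a) with $\lambda_+=0$ shows that, without symmetry, no multiple of the repro discordance alone is valid.

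### 2.2 Unknown Noise and Any Number of Populations

We turn to the half-sample scheme. When the model has an exact reflection, the argument above carries over.

**Proposition 1.** *Suppose there are measurable involutions $\tau_t$ such that $\tau_t(X_t)$ has the law of $X_t$ and*

$$\hat\theta_I\big((x_t)_{t\in I}\big)+\hat\theta_I\big((\tau_tx_t)_{t\in I}\big)=2\theta^{(0)}$$

*for all $x$ and all $I$ on which the estimator is defined. Then $\mathbb P(D>\hat c)\le\alpha_{B,\ell}$.*

Skewed observations, general quantiles and choice data have no such reflection. We replace it by the usual first-order expansion, required for each pair separately.

**Pairwise regularity.** Call $I\subseteq[n]$ *$\eta$-regular* if the following holds for each pair $\{i,j\}$ of positive weight. There are a number $\sigma>0$ and centred variables $\psi_t(X_t)$, $t\in I$, whose sum $W$ has variance one, such that

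$$\sum_{t\in I}\mathbb E|\psi_t(X_t)|^3\le\eta,\qquad 
\mathbb P\left(\left|\frac{(\hat\theta_{I,i}-\hat\theta_{I,j})-(\theta^{(0)}_i-\theta^{(0)}_j)}{\sigma}-W\right|>\eta\right)\le\eta. \tag{2}$$

Both $\sigma$ and $\psi_t$ may depend on $I$, on the pair and on the unknown laws. The algorithm does not use them.

**Theorem 3.** *For every $\varepsilon>0$ there is an $\eta>0$, depending on $\varepsilon$ alone, with the following property. If at least $(1-\eta)2^n$ subsets of $[n]$ are $\eta$-regular, then*

$$\mathbb P\big(d(\widehat R,R^{(0)})\le(1+\varepsilon)\hat c\big)\ \ge\ 1-\alpha_{B,\ell}-\varepsilon .$$

*This holds for all $n$, $K$, $B$ and $\ell$, all weights and scores, and every choice of $\widehat R$.*

**Interpretation.** Condition (2) involves no maximum over pairs. In every sample the expansion may fail badly for many pairs, and those pairs may account for all of $D$. The theorem still applies.

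The proof constructs an approximate reflection of the data. This can be done only for a bounded number of linear statistics, so we divide the pairs according to how often they are misordered. The frequently misordered pairs can be represented by a bounded subsample, and we reflect those. The rarely misordered pairs need no reflection, because the coupling has bounded density with respect to independent sampling. They are therefore seldom misordered in both copies of the data.

The resulting $\eta$ is far too small for numerical use. Theorem 3 is an asymptotic statement that is uniform in $K$.

**Confidence sets for individual ranks.** Let $\hat r_k$ and $r_k^{(0)}$ be the positions of population $k$ in $\widehat R$ and $R^{(0)}$.

**Corollary 1.** *Under Theorem 1 or Proposition 1, each of the following holds with probability at least $1-\alpha_{B,\ell}$.*

*(a) With unit weights, $\sum_k|\hat r_k-r_k^{(0)}|\le2\hat c$.*

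*(b) For a fixed $k$ and weights $w_e=\mathbb I\{k\in e\}$, we have $|\hat r_k-r_k^{(0)}|\le\hat c$.*

*(c) Let $A_b$ be the set of pairs on which $R_b^+$ or $R_b^-$ differs from $\widehat R$. If $T_b$ is replaced by $2\max_k|\{e\in A_b:k\in e\}|$, then $\max_k|\hat r_k-r_k^{(0)}|\le\hat c$.*

*Under Theorem 3, (a) and (b) hold with $(1+\varepsilon)\hat c$ and probability at least $1-\alpha_{B,\ell}-\varepsilon$.*

### 2.3 Size of the Budget and Discussion

In either scheme, the triangle inequality bounds every finite $T_b$ by

$$3D+d(R_b^+,R^{(0)})+2d(R_b^-,R^{(0)}).$$

The budget is thus controlled by the errors actually made on the original and the perturbed data. For independent noise we can say more.

**Theorem 4.** *Consider the repro scheme with unit weights. Let the coordinates of $U$ be i.i.d. from a fixed law, and suppose that the difference of two coordinates has a density that is nonincreasing on $[0,\infty)$. Let $K\to\infty$, with scores depending on $K$ and with $\ell/B$ bounded away from zero.*

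*(a) If $\mathbb ED/K\to\infty$, then $\hat c\le(3+o_P(1))D$.*

*(b) If the empirical distributions of the scores are tight, then the $\ell$-th largest of the uncorrected discordances $d(\widehat R,R_b^-)$ is smaller than $D$ with probability tending to one.*

The noise condition holds for Gaussian, Laplace and Cauchy errors. By (b), any confidence set filtered by the uncorrected percentile rule has joint coverage tending to zero. Any valid budget must be at least $D$ with probability $1-\alpha$, so by (a) ours is within a factor $3+o_P(1)$ of it on that event.

**Example 2.1.** Take standard Gaussian noise and $\theta_k^{(0)}=k/\sqrt K$. Then $\mathbb ED\asymp K^{3/2}$, so $\hat c=O_P(K^{3/2})$. Tukey's simultaneous intervals leave unresolved every pair with $|Y_i-Y_j|\le q$, where $q\asymp\sqrt{\log K}$. Cut the range of $Y$ into $O_P(\sqrt K/q)$ windows of length $q$ and reverse the order within each. The resulting ranking respects all resolved pairs. By Cauchy–Schwarz, its distance from $\widehat R$ is of order at least $K^{3/2}\sqrt{\log K}$. The budget therefore saves a factor $\sqrt{\log K}$ in the bound on the total error.

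## 3 Case Studies

Here $n\to\infty$, the sequence $K=K_n$ is arbitrary, and $C$ is a fixed constant. Sections 3.2–3.4 treat the three models of Chandra and Xie (2025).

### 3.1 Ranking Means under Arbitrary Dependence

Let the $X_t\in\mathbb R^K$ be i.i.d. with mean $\theta^{(0)}$, and use sample means. Suppose that every difference $Z=X_{ti}-X_{tj}$ is nondegenerate and satisfies $\mathbb E|Z-\mathbb EZ|^3\le C(\operatorname{Var}Z)^{3/2}$. Every $I$ with $|I|\ge C^2/\eta^2$ is then $\eta$-regular. Theorem 3 applies once $n$ exceeds a number depending only on $C$ and $\varepsilon$, even if $K$ is much larger than $e^n$.

### 3.2 Ranking Quantiles of Unknown Distributions

Let $X_t$ contain one draw from each of $K$ independent populations with distribution functions $F_k$. Let $\theta_k^{(0)}$ be the $\zeta$-quantile, for a fixed $\zeta\in(0,1)$. Suppose that each density is $C$-Lipschitz within $1/C$ of $\theta_k^{(0)}$, and that its value at $\theta_k^{(0)}$ lies in $[1/C,C]$.

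A sample quantile is $F_k^{-1}$ applied to a uniform order statistic. That order statistic has a Bahadur expansion with a distribution-free remainder $o_P(|I|^{-1/2})$ (Ghosh, 1971). The maps $F_k^{-1}$ are differentiable at $\zeta$ uniformly in $k$. Hence (2) holds for all sufficiently large $|I|$, and Theorem 3 applies.

### 3.3 Ranking Teams via a Regression Model

Let $X_t=a_t^\top\beta+U_t$, where $\theta^{(0)}$ is a linear function of $\beta$. Suppose that the errors are independent and symmetric, with unknown and possibly different laws. Laplace errors of unknown scale are one example.

On each subset whose design has full column rank, use least squares or the centroid of the least-absolute-deviation solutions. The hypothesis of Proposition 1 holds with $\tau_t(x)=2a_t^\top\beta-x$, so the guarantee holds for every $n$.

### 3.4 Ranking Plackett–Luce Parameters from Top Choices

Suppose that each $M$-subset of the items is presented once in each of $n$ independent rounds, with $M\ge2$ fixed. Assume that the ratios of the worths are at most $C$, and let $X_t$ be the vector of win counts in round $t$. Matching subsets by exchanging items $i$ and $j$ shows that $\mathbb EX_t$ is ordered in the same way as the worths.

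The difference $X_{ti}-X_{tj}$ is a sum of independent terms in $\{-1,0,1\}$. Its variance $v$ is bounded below in terms of $M$ and $C$, because some subset contains both items. Its fourth central moment is at most $3v^2+4v$. Section 3.1 therefore applies to win counts.

## 4 Conclusion

Resampling does not estimate the error of a ranking consistently, but a fixed correction turns it into a confidence bound. For additive noise the correction is valid in finite samples and is the smallest possible. With half-samples it is asymptotically valid under pairwise conditions, however many populations are ranked.

Three questions remain open. We have no useful rate in Theorem 3. We do not know whether an analogous result holds for Efron's bootstrap. Finally, Theorem 2 does not determine the best multiplier for half-samples or for Gaussian noise. For the latter, near ties show that a multiplier of at least $2$ is needed.

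## References

Al Mohamad, D., Goeman, J. J. and van Zwet, E. W. (2022). Simultaneous confidence intervals for ranks with application to ranking institutions. *Biometrics* 78.

Alon, N., Fischer, E., Krivelevich, M. and Szegedy, M. (2000). Efficient testing of large graphs. *Combinatorica* 20.

Arlot, S., Blanchard, G. and Roquain, E. (2010). Some nonasymptotic results on resampling in high dimension, I: Confidence regions. *Ann. Statist.* 38.

Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Ann. Statist.* 49.

Bazylik, S., Mogstad, M., Romano, J. P., Shaikh, A. M. and Wilhelm, D. (2025). Finite- and large-sample inference for ranks using multinomial data with an application to ranking political parties. *J. Econometrics* 250.

Chandra, O. and Xie, M. (2025). Finite-sample valid rank confidence sets for a broad class of statistical and machine learning models. arXiv:2512.00316.

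Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41.

Fan, J., Lou, Z., Wang, W. and Yu, M. (2025). Ranking inferences based on the top choice of multiway comparisons. *J. Amer. Statist. Assoc.* 120.

Ghosh, J. K. (1971). A new proof of the Bahadur representation of quantiles and an application. *Ann. Math. Statist.* 42.

Goldstein, H. and Spiegelhalter, D. J. (1996). League tables and their limitations. *J. Roy. Statist. Soc. A* 159.

Hall, P. and Miller, H. (2009). Using the bootstrap to quantify the authority of an empirical ranking. *Ann. Statist.* 37.

Hartigan, J. A. (1969). Using subsample values as typical values. *J. Amer. Statist. Assoc.* 64.

Khosravi, H. and Huo, X. (2026). Rank confidence sequences: Anytime-valid leaderboards. arXiv:2609.32211.

Klein, M., Wright, T. and Wieczorek, J. (2020). A joint confidence region for an overall ranking of populations. *J. Roy. Statist. Soc. C* 69.

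Kuchibhotla, A. K., Balakrishnan, S. and Wasserman, L. (2024). The HulC: Confidence regions from convex hulls. *J. Roy. Statist. Soc. B* 86.

Mogstad, M., Romano, J. P., Shaikh, A. M. and Wilhelm, D. (2024). Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. *Rev. Econ. Stud.* 91.

Paul, M. and Kuchibhotla, A. K. (2026). On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more. arXiv:2604.15229.

Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: Another look at stability selection. *J. Roy. Statist. Soc. B* 75.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

Xie, M., Singh, K. and Zhang, C.-H. (2009). Confidence intervals for population ranks in the presence of ties and near ties. *J. Amer. Statist. Assoc.* 104.

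Zinovev, R. (2026). Confidence regions for a mean from sign-flipped residuals. arXiv:2611.40514.

Zuk, O., Ein-Dor, L. and Domany, E. (2007). Ranking under uncertainty. *Proc. UAI*; arXiv:1206.5280.

## Appendix: Proofs

### Proof of Lemma 1

Let $p,q,s,p',q'\in\{0,1\}$ indicate whether $P,Q,R^+,P^-,Q^-$ misorder $e$. The inequality follows from

$$p+q=|p-q|+2pq,\qquad |p-q|\le|p-s|+|q-s|,\qquad pq\le|p-p'|+|q-q'|+p'q'.$$

The vectors whose ranking misorders $e$ form an open or closed half-space that excludes $\theta^{(0)}$. This set is convex, so it cannot contain two points with midpoint $\theta^{(0)}$. ∎

### Proof of Lemma 2

Say that $a$ fails if $T_{ab}\ge D_a$ for at most $\ell-1$ indices $b$. Each index fails with probability $\mathbb P(D>\hat c)$. Let $f$ be the number of failing indices.

If there is no conflict, each pair of failing indices supplies at least one inequality $T_{ab}\ge D_a$ with $a$ failing. Hence $f(f-1)/2\le f(\ell-1)$, so $f\le2\ell-1$. In all cases $f\le B+1$. Take expectations and divide by $B+1$. ∎

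### Proof of Theorem 1

Take independent copies $U^0,\dots,U^B$ of $U$ and put $P_a=\mathcal S(\theta^{(0)}+U^a)$. Define $D_a=d(P_a,R^{(0)})$ and

$$T_{ab}=d\big(P_a,\mathcal S(\theta^{(0)}+U^a+U^b)\big)+2d\big(P_a,\mathcal S(\theta^{(0)}+U^a-U^b)\big).$$

Each row has the required law. The plus rankings in $T_{ab}$ and $T_{ba}$ coincide, and the two minus vectors sum to $2\theta^{(0)}$. Summing Lemma 1 with weights $w_e$ gives $D_a+D_b\le T_{ab}+T_{ba}$. There is no conflict, and Lemma 2 applies. ∎

### Proof of Theorem 2

Let $K=2m$ and $0<\mu<1$. For $i\in[m]$, give populations $2i-1$ and $2i$ the scores $10i$ and $10i+\mu$. Give them the noises $0$ and $-W_i$, where $W_i\in[0,2]$.

Only these $m$ pairs can change order. The observed gap in pair $i$ is $\mu-W_i$. It becomes $\mu-W_i-W_i^\star$ in $R_b^+$ and $\mu-W_i+W_i^\star$ in $R_b^-$.

(a) Let the $W_i$ be independent, uniform on $(1,2)$ with probability $p$ and zero otherwise. Pair $i$ is misordered when $W_i>0$. It flips in $R_b^+$ when $W_i=0<W_i^\star$. It flips in $R_b^-$ when $W_i>0$ and $W_i^\star\ge W_i-\mu$. As $m\to\infty$, the law of large numbers gives

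$$\frac Dm=p+o_P(1),\qquad\frac{d(\widehat R,R_b^+)}m=p(1-p)+o_P(1),\qquad\frac{d(\widehat R,R_b^-)}m\le p^2\left(\tfrac12+\mu\right)+o_P(1).$$

The ratio of the budget to $D$ is thus at most $\lambda_+(1-p)+\lambda_-p(\frac12+\mu)+o_P(1)$. If $\lambda_+<1$, take $p$ small. If $\lambda_-<2$, take $p=1$ and $\mu$ small. In both cases the limiting bound is below one.

(b) Take $p=2/3$ and multiply the whole noise vector by an independent random sign. With probability $\frac12$ the sign in the data is positive. On that event $D/m\to2/3$ in probability. Every perturbed ranking is of one of the two types in (a), so its discordance divided by $m$ is at most $\frac29(1+2\mu)+o_P(1)$. Choose $\mu$ with $\lambda(1+2\mu)<3$.

(c) With probability $1-\beta$, let all $W_i=0$. Otherwise let $W_i=1+((N+i)\bmod m)/m$, with $N$ uniform on $\{0,\dots,m-1\}$. Take $\mu<1/m$.

If the noise in the data is nonzero, then $D=m$ and $R_b^+=\widehat R$. A zero draw gives $T_b=0$. A nonzero draw with $(N^\star-N)\bmod m=j$ gives $T_b=2(m-j)$. Hence $T_b\ge D$ has conditional probability at most $\beta(\frac12+\frac1m)$, which is below $\alpha$ for large $m$. The law of large numbers in $B$ finishes the proof. ∎

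### Proof of Proposition 1

We first build an array for Lemma 2. It will also be used for Theorem 3. Write $X=(X_1,\dots,X_n)$.

Give each $t\in[n]$ an independent uniform label $\pi_t=(\pi_t(1),\dots,\pi_t(B))\in\{0,1\}^B$, and set $\pi_t(0)=0$. Indices with the same label form a *cell*, so there are at most $2^B$ cells.

Given the labels, equip each cell with two versions of its data, numbered $0$ and $1$. Each version has the true law, and different cells are independent. The two versions within a cell may be coupled in any way, even one that depends on all the labels.

For $0\le a\le B$, let $X^a$ be the data set that uses version $\pi(a)$ in the cell labelled $\pi$. Put

$$I_{ab}=\{t:\pi_t(a)=\pi_t(b)\},\qquad J_{ab}=[n]\setminus I_{ab}.$$

Let $D_a=d(\widehat R(X^a),R^{(0)})$, and let $T_{ab}$ be (1) computed from $X^a$ with the subset $I_{ab}$.

Given the labels, $X^a$ has the law of $X$, so it is independent of the labels. For fixed $a$, the $B$ sets $I_{ab}$ are independent and uniform. Each row therefore has the law required in Lemma 2. Moreover, $X^a$ and $X^b$ agree on $I_{ab}$, so $T_{ab}$ and $T_{ba}$ share their plus ranking. On every cell in $J_{ab}$ the two data sets use opposite versions.

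For Proposition 1, obtain version $1$ by applying the maps $\tau_t$ to version $0$. If the estimator is undefined on $I_{ab}$ or $J_{ab}$, then $T_{ab}=\infty$ and $\{a,b\}$ is not a conflict. Otherwise $\hat\theta_{J_{ab}}(X^a)+\hat\theta_{J_{ab}}(X^b)=2\theta^{(0)}$, and Lemma 1 excludes a conflict. ∎

### An Approximate Reflection

**Lemma 3.** *For every integer $k\ge1$ and $\gamma\in(0,1)$ there are $L(k,\gamma)\ge1$ and $\eta_0(k,\gamma)>0$ with the following property. Let $\xi=(\xi_t)$ be a finite independent family with joint law $\nu$. Let $V(\xi)=\sum_tv_t(\xi_t)\in\mathbb R^k$ have centred summands. Suppose that each coordinate $V_i$ has variance at most one and satisfies $\sum_t\mathbb E|v_{t,i}(\xi_t)|^3\le\eta_0(k,\gamma)$.*

*Then there are $\xi^0,\xi^1$, each with law $\nu$, and an event $G$ of probability at least $1-\gamma$, such that $\|V(\xi^0)+V(\xi^1)\|_\infty\le\gamma$ on $G$ and*

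$$\mathbb E\big[f(\xi^0,\xi^1)\,\mathbb I_G\big]\le L(k,\gamma)\int f\,d(\nu\otimes\nu)\quad\text{for all measurable } f\ge0 .$$

*Proof.* If $\eta_0$ is small enough, the laws of $V$ and $-V$ are at Prokhorov distance less than $\gamma/3$ in the sup norm. Otherwise there would be counterexamples with third-moment sums tending to zero and, along a subsequence, convergent covariance matrices. By Lyapunov's theorem and the Cramér–Wold device, $V$ and $-V$ would then converge to the same, possibly degenerate, centred normal law. This is a contradiction.

By Strassen (1965), two laws at Prokhorov distance less than $u$ can be coupled to lie within $u$ of each other with probability at least $1-u$. So there are $V^0,V^1$, each with the law of $V$, such that $\|V^0+V^1\|_\infty\le\gamma/3$ with probability at least $1-\gamma/3$.

Partition $\mathbb R^k$ into cubes of side $\gamma/3$ and write $p(Q)=\mathbb P(V\in Q)$. Let $Q^0,Q^1$ be the cubes containing $V^0,V^1$. Given $(V^0,V^1)$, draw $\xi^0$ and $\xi^1$ independently from $\nu(\cdot\mid V\in Q^0)$ and $\nu(\cdot\mid V\in Q^1)$. Each has law $\nu$.

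By Chebyshev's inequality, some $N_0=N_0(k,\gamma)$ cubes carry probability at least $1-\gamma/3$. Put $L=3N_0/\gamma$. Then $\mathbb P(p(Q^0)<1/L)\le2\gamma/3$, so

$$G=\{\|V^0+V^1\|_\infty\le\gamma/3,\ p(Q^0)\ge1/L\}$$

has probability at least $1-\gamma$. On $G$ the norm bound follows from the triangle inequality.

Finally, consider the joint law of $(\xi^0,\xi^1)$ on the set $\{V(\xi^0)\in Q,\ V(\xi^1)\in Q'\}$. Its density with respect to $\nu\otimes\nu$ is

$$\frac{\mathbb P(Q^0=Q,\ Q^1=Q')}{p(Q)p(Q')}\le\frac1{p(Q)},$$

and this is at most $L$ for the cubes $Q$ allowed by $G$. ∎

### Proof of Theorem 3

Assume $\varepsilon<1$ and discard the pairs of weight zero. Define $\hat\theta_I$ arbitrarily where it was undefined, which can only lower $\hat c$.

In Steps 1–5, $\eta$ may depend on $B$. We use the array from the proof of Proposition 1 and apply Lemma 2 with $(1+\varepsilon)T_{ab}$ in place of $T_{ab}$. It suffices to couple the versions so that a conflict has probability at most $\varepsilon$.

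**Step 1: constants.** Put

$$N=\binom{B+1}2,\qquad\kappa=\frac{\varepsilon^2}{32N},\qquad r=\lceil\log_2(8/\varepsilon)\rceil .$$

Set $\delta_1=1$. For $1\le u\le\lceil N/\kappa\rceil$, define recursively

$$m_u=\left\lceil\frac{16}{\delta_u^4\kappa^2}\right\rceil,\quad k_u=\left\lceil\frac{Nm_u}{\delta_u}\right\rceil,\quad\gamma_u=\frac{\kappa}{2^Bk_u},\quad\Lambda_u=L(k_u,\gamma_u)^{2^B},\quad\delta_{u+1}=\frac{\kappa\,\delta_u}{(2r+1)\Lambda_u}.$$

Let $\eta$ be the minimum of all the numbers $\eta_0(k_u,\gamma_u)$ and $\kappa/k_u$.

Each $J_{ab}$ is a uniform subset of $[n]$. So all of them are $\eta$-regular except with probability at most $N\eta\le N\kappa$. From now on, condition on labels for which they are.

**Step 2: a gap between frequent and rare errors.** Fix $a<b$, and write $I=I_{ab}$ and $J=J_{ab}$. We suppress the dependence on $a,b$ in the following notation. For a data set $x$, let $A(x)$ be the set of pairs misordered by $\mathcal S(\hat\theta_J(x))$, and put

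$$g_e(x)=[\widehat R(x),R^{(0)}]_e-[\widehat R(x),\mathcal S(\hat\theta_I(x))]_e-2[\widehat R(x),\mathcal S(\hat\theta_J(x))]_e\in[-3,1].$$

For any coupling of the versions, the definitions and Lemma 1 give

$$D_a+D_b-T_{ab}-T_{ba}=\sum_ew_e\{g_e(X^a)+g_e(X^b)\}, \tag{3}$$

$$g_e(X^a)+g_e(X^b)\le2\,\mathbb I\{e\in A(X^a)\cap A(X^b)\}. \tag{4}$$

When $A(x)$ is nonempty, define its *level* $h(x)=\lceil\log_2w(A(x))\rceil$. For $h\in\mathbb Z$ put

$$q_{he}=\mathbb P\big(e\in A(X),\ h(X)=h\big).$$

These numbers do not depend on the coupling. Let

$$\phi_u(x)=\frac{w(\{e\in A(x):\ \delta_{u+1}\le q_{h(x),e}<\delta_u\})}{w(A(x))},$$

with $\phi_u(x)=0$ if $A(x)$ is empty.

The ranges $[\delta_{u+1},\delta_u)$ are disjoint, so $\sum_u\phi_u\le1$. Summing over the $N$ choices of $a<b$ shows that a single $u\le\lceil N/\kappa\rceil$ satisfies

$$\mathbb E\,\phi_u(X)\le\kappa\quad\text{for all }a<b. \tag{5}$$

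This pigeonhole device is familiar from strong regularity lemmas (Alon et al., 2000). Fix this $u$, drop it from the notation, and write $\delta'=\delta_{u+1}$.

**Step 3: representatives for the frequent errors.** Let $H_h=\{e:q_{he}\ge\delta\}$. If $H_h$ is nonempty, then $\mathbb P(h(X)=h)\ge\delta$. Hence at most $1/\delta$ of these sets are nonempty. Also

$$\delta\,w(H_h)\le\sum_ew_eq_{he}=\mathbb E\big[w(A(X))\,\mathbb I\{h(X)=h\}\big]\le2^h .$$

We now use Maurey's sampling argument. For a list $E_h$ of $m$ members of a nonempty $H_h$, define

$$\rho_h(x)=\sum_{e\in H_h}w_eg_e(x)-\frac{w(H_h)}m\sum_{e\in E_h}g_e(x).$$

Suppose that the list is drawn i.i.d. with probabilities proportional to $w_e$. For each $x$, the variable $\rho_h(x)$ then has mean zero and standard deviation at most $2w(H_h)/\sqrt m$. By Fubini's theorem, some fixed list satisfies $\mathbb E|\rho_h(X)|\le2w(H_h)/\sqrt m$. Fix such lists, and put $\rho_h=0$ when $H_h$ is empty. Then

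$$\mathbb E\sum_h2^{-h}|\rho_h(X)|\le\frac2{\delta^2\sqrt m}\le\frac\kappa2 . \tag{6}$$

Call $(a,b,e)$ *selected* if $e$ appears in one of the lists for $a<b$. At most $Nm/\delta\le k$ triples are selected.

**Step 4: the coupling.** For each selected triple, (2) supplies a statistic $W(x)=\sum_{t\in J_{ab}}\psi_t(x_t)$. In each cell, form the vector of that cell's contributions to these statistics, padded with zeros to dimension $k$. It satisfies the hypotheses of Lemma 3.

Couple the two versions of each cell by Lemma 3, independently across cells. Let $G$ be the intersection of the resulting good events. Then:

(i) $\mathbb P(G^c)\le2^B\gamma\le\kappa$.

(ii) On $G$, every selected triple satisfies $|W(X^a)+W(X^b)|\le2^B\gamma=\kappa/k$.

(iii) The law of all the versions, restricted to $G$, is at most $\Lambda$ times the law under which they are all independent. Under the latter law, the restrictions of $X^a$ and $X^b$ to $J_{ab}$ are independent.

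Suppose that a selected $e$ lies in $A(X^a)\cap A(X^b)$. The errors in the estimated difference for $e$ then have the same sign in both data sets. By (2), outside an event of probability $2\eta$, the values $W(X^a)$ and $W(X^b)$ are both at most $\eta$ or both at least $-\eta$. On $G$, (ii) then forces $|W(X^a)|\le\eta+\kappa/k$.

By the Berry–Esseen theorem, the distribution function of $W(X^a)$ is uniformly within $\eta$ of the standard normal one. So the last event has probability at most $(\eta+\kappa/k)+2\eta$. The total for one triple is at most $5\eta+\kappa/k\le6\kappa/k$.

Let $G'$ be the part of $G$ on which no selected triple has $e\in A(X^a)\cap A(X^b)$. A union bound and (i) give $\mathbb P(G')\ge1-7\kappa$.

**Step 5: conflicts are unlikely.** Suppose that $G'$ holds and that $\{a,b\}$ is a conflict, so that $(1+\varepsilon)T_{ab}<D_a$ and $(1+\varepsilon)T_{ba}<D_b$. Write

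$$\bar D=D_a+D_b>0,\qquad A=A(X^a),\qquad A'=A(X^b).$$

The quantity in (3) exceeds $\varepsilon\bar D/(1+\varepsilon)\ge\varepsilon\bar D/2$. By (4), $w(A\cap A')>\varepsilon\bar D/4$. The triangle inequality gives $w(A)\le D_a+T_{ab}/2\le2\bar D$, and likewise $w(A')\le2\bar D$. Therefore the levels $h_a=h(X^a)$ and $h_b=h(X^b)$ satisfy

$$|h_a-h_b|\le r,\qquad2^{h_a}\le4\bar D .$$

Split the sum in (3) into three parts according to the size of $q_{h_a,e}$.

*Pairs with $q_{h_a,e}\ge\delta$.* On $G'$, (4) gives $g_e(X^a)+g_e(X^b)\le0$ for every $e\in E_{h_a}$. So this part is at most $|\rho_{h_a}(X^a)|+|\rho_{h_a}(X^b)|\le4\bar DZ_1$, where

$$Z_1=\sum_h2^{-h}\big(|\rho_h(X^a)|+|\rho_h(X^b)|\big).$$

By (6), $\mathbb EZ_1\le\kappa$.

*Pairs with $\delta'\le q_{h_a,e}<\delta$.* By (4), this part is at most $2w(A)\phi(X^a)\le4\bar DZ_2$, where $Z_2=\phi(X^a)$. By (5), $\mathbb EZ_2\le\kappa$.

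*Pairs with $q_{h_a,e}<\delta'$.* By (4), this part is at most $2w(A')Z_3\le4\bar DZ_3$, where

$$Z_3=\frac1{w(A')}\sum_{e\in A'}w_e\sum_{h:\ |h-h_b|\le r,\ q_{he}<\delta'}\mathbb I\{e\in A,\ h_a=h\},$$

and $Z_3=0$ if $A'$ is empty. If $A$ and $A'$ were independent, each indicator would have conditional mean $q_{he}<\delta'$ given $A'$. Hence (iii) gives

$$\mathbb E[Z_3\,\mathbb I_G]\le\Lambda(2r+1)\delta'\le\kappa .$$

A conflict on $G'$ thus forces $Z_1+Z_2+Z_3\mathbb I_G>\varepsilon/8$. By Markov's inequality, this has probability at most $24\kappa/\varepsilon$. Sum over $a<b$ and remove the conditioning on the labels. The probability of any conflict is at most

$$N\kappa+7\kappa+\frac{24N\kappa}\varepsilon\le\frac{32N\kappa}\varepsilon=\varepsilon .$$

This proves the theorem for each fixed $B$.

**Step 6: uniformity in $B$.** Let $B_0=\lceil\varepsilon^{-3}\rceil$, and choose $\eta$ to work for all $B\le B_0$. Now let $B>B_0$. We may assume $\alpha_{B,\ell}\le1$, which implies $2(\ell-1)/B\le\alpha_{B,\ell}$.

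Let $f_B$ be the fraction of indices $b\le B$ with $(1+\varepsilon)T_b\ge D$, and define $f_{B_0}$ from the first $B_0$ indices. These indicators are i.i.d. given the data, so $\mathbb E(f_{B_0}-f_B)^2\le1/(4B_0)$. Thus $f_{B_0}\le f_B+\varepsilon$ except with probability at most $\varepsilon$.

Noncoverage for $(B,\ell)$ means $f_B\le(\ell-1)/B$. Outside the exceptional event, it implies noncoverage for $(B_0,\ell_0)$, where

$$\ell_0=1+\lfloor B_0\{(\ell-1)/B+\varepsilon\}\rfloor .$$

Its probability is therefore at most

$$\frac{2\ell_0-1}{B_0+1}+2\varepsilon\le\frac{2(\ell-1)}B+5\varepsilon\le\alpha_{B,\ell}+5\varepsilon .$$

If $\ell_0>B_0$, the first expression exceeds one and the bound is trivial. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎

### Proof of Corollary 1

The difference $|\hat r_k-r_k^{(0)}|$ is at most the number of misordered pairs containing $k$. This gives (a) and (b).

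For (c), the set function $\Psi(A)=\max_k|\{e\in A:k\in e\}|$ is monotone and subadditive. Use the same arrays as before with the new $T_{ab}$, and let $D_a$ be the value of $\Psi$ on the set of pairs misordered in data set $a$. By Lemma 1, every pair misordered in data set $a$ or $b$ belongs to the set defining $T_{ab}$ or to the set defining $T_{ba}$. Hence $\max(D_a,D_b)\le(T_{ab}+T_{ba})/2$. This excludes conflicts, and Lemma 2 applies. ∎

### Proof of Theorem 4

Let $Z$ be the difference of two noise coordinates. Its characteristic function $\varphi$ is real, and $\varphi(t)<1$ for $t\ne0$. Put

$$p(x)=\mathbb P(Z>|x|),\qquad\tilde p(x)=\mathbb E\,p(x+Z).$$

Then $p(0)=\frac12$ and $\tilde p(0)=\frac14$. For $F=d(\widehat R,R_b^\pm)$, with either sign,

$$\mathbb ED=\sum_{i<j}p(\theta_i^{(0)}-\theta_j^{(0)}),\qquad\mathbb EF=\sum_{i<j}\tilde p(\theta_i^{(0)}-\theta_j^{(0)}).$$

The function $p$ is even and continuous, and on $[0,\infty)$ it is convex and decreases to zero. As in Pólya's criterion, it is a mixture of the triangles $(1-|x|/s)_+$. Each triangle is the Fourier transform of a Fejér density. Hence $p(x)=\int e^{\mathrm itx}\omega(t)\,dt$ for an integrable $\omega$ that is positive almost everywhere, and $\tilde p$ is the transform of $\varphi\omega$.

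Summing over all $i,j$ and removing the diagonal gives

$$\mathbb ED-\mathbb EF=\frac12\int\Big|\sum_ke^{\mathrm it\theta_k^{(0)}}\Big|^2\{1-\varphi(t)\}\,\omega(t)\,dt-\frac K8 . \tag{7}$$

Indicators for disjoint pairs are independent, and each pair meets fewer than $2K$ pairs. Therefore

$$\operatorname{Var}D\le2K\,\mathbb ED,\qquad\operatorname{Var}F\le2K\,\mathbb EF . \tag{8}$$

By Markov's inequality, the $\ell$-th largest of $B$ identically distributed variables exceeds a fixed number with probability at most $B/\ell$ times the probability for one of them. It is therefore enough to treat a single draw.

(a) By (7), $\mathbb EF\le\mathbb ED+K/8$. Since $\mathbb ED/K\to\infty$, (8) gives $D=(1+o_P(1))\mathbb ED$ and $F\le(1+o_P(1))\mathbb ED$. Thus $T_b\le(3+o_P(1))\mathbb ED$, and the claim follows.

(b) By tightness there is $t_0>0$ such that $|\sum_ke^{\mathrm it\theta_k^{(0)}}|\ge K/2$ for all $|t|\le t_0$ and all $K$. Then (7) gives $\mathbb ED-\mathbb EF\ge c_0K^2-K/8$ for some $c_0>0$. By (8), both standard deviations are $O(K^{3/2})$. So $F<\frac12(\mathbb ED+\mathbb EF)<D$ with probability tending to one. ∎
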